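\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf A Dithered Youla Parameterization with Contracting and Lipschitz Closed Loops in Mean under Bounded Unknown Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the observer-based Youla parameterization for partially-observed nonlinear systems with unknown disturbances. The standing assumptions are globally Lipschitz maps, a base closed loop that contracts under the disturbances considered, and a correct contracting observer. Even then, a contracting Youla parameter can destroy closed-loop contraction. We prove that passing the innovations through a suitably dithered quantizer, whose error has zero mean and arbitrarily small variance $\sigma^2$, repairs this. For every contracting parameter, of any gain, and all disturbances bounded by $\bar d$ that do not anticipate the dither, the closed loop is contracting and Lipschitz in first moment. Trajectories sharing their inputs and dither also converge almost surely. The time constant is $O(1+\bar d^2/\sigma^2)$, and a scalar example shows that neither this order nor the order of the moment can be improved. For output-injection observers, we also prove that the unmodified controller is contracting and Lipschitz in Wasserstein distance when every state and measurement carries Gaussian noise.
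\end{abstract}

\section{Introduction}

A policy class for learning-based control is most useful when all of its members are certified, so that training needs no stability constraint. The Youla parameterization achieves this by adding to a base controller a free stable system $\cQ$ driven by the innovations of an observer. For linear plants, contracting and Lipschitz choices of $\cQ$ give exactly the contracting and Lipschitz closed loops \cite{WBRM}. Recurrent equilibrium networks (RENs) parameterize such systems without constraints \cite{REN}.

For nonlinear plants with unknown disturbances, the innovations depend on the control input. This places $\cQ$ inside a feedback loop, and the closed loop can have several attractors. We show that a small, suitably generated noise opens this loop almost surely after a finite time, without restricting $\cQ$.

\subsection{Previous work on nonlinear Youla parameterizations}

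Barbara, Wang and Manchester \cite[Thm.~1]{BWM} proved that, in the absence of unknown disturbances, every contracting and Lipschitz $\cQ$ gives a closed loop that is contracting and Lipschitz up to transients. They also showed that this fails under a constant disturbance. Kawano, van der Schaft and Scherpen \cite{KSS} likewise treat the disturbance-free case. Galimberti, Furieri and Ferrari-Trecate \cite{GFF} obtain incremental guarantees for stable plants when input disturbances can be measured. The recent results \cite{Furieri,GPKB} concern stability and tracking of equilibria.

The strongest results we know for unknown disturbances are those of Barbara, Wang, Megretski and Manchester \cite[Sec.~V]{BWMM}. For arbitrary contracting and Lipschitz $\cQ$, they prove \emph{$d$-tube} contraction and Lipschitzness. Two trajectories with identical inputs then approach each other only up to a distance proportional to the size of the disturbance. They recover full contraction under conditions on the coupling between control and innovations, which in general limit the gain of $\cQ$. Our guarantees are probabilistic, but have neither a residual tube nor a gain limit.

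\subsection{Previous work on dither and common noise}

Our construction combines known tools. Subtractive dither, which turns rounding error into independent uniform noise, is due to Roberts \cite{Roberts} and Schuchman \cite{Schuchman}. Wilson \cite{Wilson} used the same random map, and a Gaussian version of it, to make Markov chains coalesce. Varying the step of a quantizer in a feedback loop is an idea of Brockett and Liberzon \cite{BL}. Our Lyapunov functions use a truncated distance, following the asymptotic coupling method of Hairer, Mattingly and Scheutzow \cite{HMS}.

Stabilization by dither \cite{ZS} and coalescence caused by round-off \cite{LCO} are also classical. Koo, Lee and Shim \cite{KLS} recently studied contraction induced by common white noise in stochastic differential equations. The additional ingredient here is that a Youla architecture bounds the innovations independently of the control input. This is what allows one randomization to serve every $\cQ$.

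\subsection{Contributions}

Under the assumptions in Section~\ref{sec:assumptions}, we:
\begin{enumerate}
\item Prove that a dithered Youla controller is contracting and Lipschitz in mean, and exponentially convergent almost surely, for every contracting $\cQ$ and all bounded non-anticipating disturbances (Theorem~\ref{thm:main}). The result \cite[Thm.~1]{BWM} is a limiting case.
\item Prove the corresponding estimate in law for the unmodified controller, when the observer has output-injection form and all states and measurements carry Gaussian noise (Theorem~\ref{thm:gauss}).
\item Show that the orders of the rate and overshoot in the noise level, and the use of first moments, are optimal in the worst case (Theorem~\ref{thm:sharp}).
\end{enumerate}

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $\|a\|_T=(\sum_{t=0}^T|a_t|^2)^{1/2}$ for a sequence $a$. Given two trajectories labelled $1$ and $2$, we write $\Delta a=a^1-a^2$ for each signal $a$. Given a filtration $(\cF_t)$, the symbols $\E_t$ and $\Prob_t$ denote conditioning on $\cF_t$. Initial states are deterministic.

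\subsection{Definitions}

\begin{definition}[Contraction]\label{def:contraction}
The system $x_{t+1}=F(x_t,u_t)$, with inputs in a given set, is contracting at rate $\alpha_0\in[0,1)$ if there is $\beta$ such that $|\Delta x_t|\le\beta\alpha_0^t|\Delta x_0|$ for all $t$ and all pairs of trajectories with the same input.
\end{definition}

The Lyapunov definition of contraction in \cite{BWM} implies this one.

\begin{definition}[Contracting and Lipschitz in mean]\label{def:mean}
Consider a randomized system with state $\chi$, input $\omega$ in a given class, and output $z$. It is contracting and Lipschitz in mean at rate $\rho<1$ if, for every bounded set of initial states, there is $\Gamma$ such that
\begin{equation}\label{eq:mean}
\E|\Delta\chi_t|+\E|\Delta z_t|\le\Gamma\Big(\rho^t|\Delta\chi_0|+\sum_{j=0}^t\rho^{t-j}\,\E|\Delta\omega_j|\Big)
\end{equation}
for all $t$ and all pairs of trajectories that start in this set and share the random seed.
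\end{definition}

For deterministic inputs, \eqref{eq:mean} and Young's inequality give $\big\|\E|\Delta z|\big\|_T\le\frac{\Gamma}{1-\rho}(|\Delta\chi_0|+\|\Delta\omega\|_T)$. This is an incremental $\ell_2$ gain bound whose offset vanishes for equal initial states. The same bound then holds for the difference of the mean responses, which does not depend on sharing the seed.

\section{Problem statement}

The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,r_t,u_t)+w_t,\qquad y_t=c(x_t)+v_t,
\end{equation}
with state $x_t\in\R^n$, control $u_t\in\R^m$ and measurement $y_t\in\R^p$. The input $r_t$ is known. The disturbance $d_t=(w_t,v_t)$ is unknown and satisfies $|d_t|\le\bar d$, where $\bar d\ge0$ need not be small. Put $\omega_t=(r_t,d_t)$ and $z_t=(x_t,u_t)$.

We seek controllers, indexed by a contracting system $\cQ$, such that:
\begin{enumerate}
\item The closed loop $\omega\mapsto z$ satisfies Definition~\ref{def:mean}.
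\item No bound is imposed on the gain of $\cQ$.
\item The controller differs from the usual Youla controller only by a zero-mean noise of prescribed variance.
\end{enumerate}

\section{A dithered Youla parameterization}

\subsection{The architecture}

As in \cite{BWM,BWMM}, the controller consists of a base controller, an observer and a parameter $\cQ$:
\begin{align}
\phi_{t+1}&=f_b(\phi_t,r_t,u_t,y_t), & u_t&=k_b(\phi_t,r_t,y_t)+\tilde u_t,\label{eq:base}\\
\hat x_{t+1}&=f_o(\hat x_t,r_t,u_t,y_t), & \tilde y_t&=y_t-c(\hat x_t),\label{eq:obs}\\
q_{t+1}&=f_q(q_t,r_t,\nu_t), & \tilde u_t&=k_q(q_t,r_t,\nu_t).\label{eq:Q}
\end{align}
The closed-loop state is $\chi=(x,\phi,\hat x,q)$ and the observer error is $\tilde x=x-\hat x$. The usual Youla controller $\cK_\cQ$ takes $\nu=\tilde y$. The setting of \cite{BWM} is the case in which $\phi=\hat x$ and $r$ is added to the control.

For a step $h>0$ and an offset $U\in[0,1)$, define
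\[
\cR_{h,U}(a)=h\big(\lfloor a/h+U\rfloor-U+\tfrac12\big),\qquad a\in\R.
\]
The \emph{dithered Youla controller} takes
\begin{equation}\label{eq:dither}
\nu_{t,i}=\cR_{h_t,U_{t,i}}(\tilde y_{t,i}),\qquad i=1,\dots,p,
\end{equation}
where the $U_{t,i}$ are independent and uniform on $[0,1)$. Only the input of $\cQ$ is rounded.

The step is usually small, with occasional bursts. A \emph{schedule of level $\sigma>0$} is a finite or countable family of heights $H_l>0$ and integer periods $M_l\ge1$ with $\sum_lH_l^2/M_l\le6\sigma^2$. We draw phases $\theta_l$ uniformly from $\{0,\dots,M_l-1\}$, independently of the offsets, and set
\begin{equation}\label{eq:step}
h_t=\max\Big\{\sigma,\ \sup_l\frac{H_l}{1+((t-\theta_l)\bmod M_l)}\Big\}.
\end{equation}
The phases and offsets form the random seed.

Let $(\cF_t)$ be a complete filtration such that the phases are $\cF_0$-measurable, and $U_t$ is $\cF_{t+1}$-measurable and independent of $\cF_t$. An input is \emph{admissible} if $\omega_t$ is $\cF_t$-measurable and $|d_t|\le\bar d$ for all $t$. This includes deterministic inputs, and those of an adversary who knows everything except the present and future offsets.

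Given $\cF_t$, the error $\xi_t=\nu_t-\tilde y_t$ is uniform on a centered cube of side $h_t$ (Lemma~\ref{lem:round}). Also $\E h_t^2\le\sigma^2+\frac{\pi^2}{6}\sum_lH_l^2/M_l<12\sigma^2$. Hence, at every time,
\begin{equation}\label{eq:variance}
\E_t\xi_t=0,\qquad \E\xi_{t,i}^2\le\sigma^2 .
\end{equation}

\subsection{Assumptions}\label{sec:assumptions}

\begin{enumerate}[label=\textbf{A\arabic*)},ref=A\arabic*]
\item\label{A1} \emph{Contracting base system:} The loop \eqref{eq:plant}, \eqref{eq:base}, with state $(x,\phi)$, is contracting for inputs $(r,d,\tilde u)$ with $|d_t|\le\bar d$.
\item\label{A2} \emph{Correct observer:} $f_o(x,r,u,c(x))=f(x,r,u)$ for all $x,r,u$.
\item\label{A3} \emph{Contracting observer:} The observer \eqref{eq:obs}, with inputs $(r,u,y)$, is contracting.
\item\label{A4} \emph{Lipschitz maps:} All maps in \eqref{eq:plant}--\eqref{eq:Q} are globally Lipschitz.
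\end{enumerate}
For $\bar d=0$ these follow from the assumptions of \cite[Thm.~1]{BWM}. For $\bar d>0$, \ref{A1} follows from the assumption A5 of that paper, or from A1 of \cite{BWMM}. The plant may be unstable and the maps need not be differentiable.

Given a contracting $\cQ$, fix any $\alpha<1$ strictly larger than the contraction rates of the base system, the observer and $\cQ$. By the \emph{system constants} we mean $\alpha$, the dimensions, and the Lipschitz and contraction constants of the components.

\subsection{Theoretical results}

Our first result gives contraction and an incremental gain bound under unknown disturbances. For two trajectories whose initial observer errors have norm at most $\bar e$, put
\[
\Lambda_j(a)=a+(\bar d+\alpha^j\bar e)\min\{1,a/\sigma\},\qquad a\ge0 .
\]

\begin{theorem}\label{thm:main}
Suppose that \ref{A1}--\ref{A4} hold and $\cQ$ is contracting. There are $C_0$ and $C$, depending only on the system constants, with the following property. Let $\sigma>0$, and use the dithered controller with a schedule of level $\sigma$ containing a pair $(H,M)$ with $H\ge C_0(\bar d+\sigma)$. Put $\rho=2^{-1/(3M)}$.
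\begin{enumerate}
\item Any two trajectories with the same seed and admissible inputs satisfy, for all $t$,
\begin{equation}\label{eq:main}
\E|\Delta\chi_t|+\E|\Delta z_t|\le C\rho^t\Lambda_0(|\Delta\chi_0|)+C\sum_{j=0}^t\rho^{t-j}\Lambda_j(\E|\Delta\omega_j|).
\end{equation}
In particular, the closed loop is contracting and Lipschitz in mean, with $\Gamma=C(1+(\bar d+\bar e)/\sigma)$.
\item Fix an admissible input. With probability one, simultaneously for all pairs of initial states, $\Delta\nu_t=0$ for all large $t$ and $\sup_t\alpha^{-t}|\Delta\chi_t|<\infty$.
\end{enumerate}
If $k_q$ is multiplied by $\gamma\ge2$, then $C_0=O(\log^2\gamma)$ and $C$ grows at most polynomially in $\gamma$.
\end{theorem}

All proofs are in the appendix, and this one runs as follows. While two trajectories round to the same value, $\cQ$ receives the same input in both, and they approach each other as in a cascade of contracting systems. This makes agreement at the next step more likely. Once their distance is a small fraction of $\sigma$, they agree forever with high probability. Since the innovations are bounded whatever $\cQ$ does, one sufficiently high burst brings them to that distance with probability bounded away from zero.

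\begin{remark}[Choice of schedule]\label{rem:schedule}
The single pair $H=C_0(\bar d+\sigma)$, $M=\lceil H^2/(6\sigma^2)\rceil$ gives the time constant $1/\log(1/\rho)=O(1+\bar d^2/\sigma^2)$. It grows at most like $\log^4\gamma$ with the gain of $\cQ$. The schedule $H_l=2^l\sigma$, $M_l=l^24^l$, $l\ge1$, contains a suitable pair for every plant, $\cQ$ and $\bar d$ covered by the theorem. It can therefore be fixed before training, at the price of a factor $O(\log^2(2+\bar d/\sigma))$ in the time constant.
\end{remark}

\begin{remark}[The disturbance-free limit]
Take $\bar d=0$, deterministic inputs and the single pair above, and let $\sigma\to0$. Then $M$ is fixed, the steps tend to zero uniformly, and each $\chi_t$ tends to its value under $\cK_\cQ$. Since $\Lambda_j(0)=0$ and $\Lambda_j(a)\le a+\alpha^j\bar e$, \eqref{eq:main} gives $|\Delta\chi_t|\le C\rho^t(|\Delta\chi_0|+\bar e)$ for equal inputs. In general it gives $\|\Delta z\|_T\le C'(\|\Delta r\|_T+|\Delta\chi_0|+\bar e)$. These are the two conclusions of \cite[Thm.~1]{BWM}.
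\end{remark}

\begin{remark}[Training]
By \eqref{eq:variance} and \ref{A4}, the dithered trajectory is within $O(\sigma)$ of that under $\cK_\cQ$, in root mean square, on any fixed horizon. For deterministic inputs, its law is unchanged if \eqref{eq:dither} is replaced by additive uniform noise of width $h_t$. Expected costs can thus be optimized without differentiating the quantizer, a device used in learned compression \cite{AT}.
\end{remark}

It is natural to ask whether noise already present in the plant can replace the dither. The experiments in \cite{BWM}, for example, have noise on every state and measurement. Our second result answers this for Gaussian noise, under one more assumption.
\begin{enumerate}[label=\textbf{A\arabic*)},ref=A\arabic*,start=5]
\item\label{A5} \emph{Output injection:} $f_o(\hat x,r,u,y)=f(\hat x,r,u)+\ell(y-c(\hat x))$ for a Lipschitz map $\ell$ with $\ell(0)=0$, and \ref{A1} holds with no bound on $d$.
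\end{enumerate}

\begin{theorem}\label{thm:gauss}
Suppose that \ref{A1}--\ref{A5} hold and $\cQ$ is contracting. Use the unmodified controller $\cK_\cQ$, and let the plant disturbance be $d_t+\sigma\xi_t$. Here $\sigma>0$, the $\xi_t$ are independent standard Gaussian vectors in $\R^{n+p}$, and $\omega=(r,d)$ is deterministic with $|d_t|\le\bar d$. There are $C$ and $\rho<1$, depending only on the system constants and $\bar d/\sigma$, such that any two such trajectories have a coupling satisfying \eqref{eq:main}. In particular, the right side of \eqref{eq:main} bounds the $1$-Wasserstein distance between the two laws of $(\chi_t,z_t)$.
\end{theorem}

The proof realizes the Gaussian noise as a rounding error with a random step. The quantizer then appears only in the analysis.

\section{Sharpness}

We now use one scalar plant to show which features of Theorem~\ref{thm:main} are unavoidable.

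\subsection{Problem setup}

Let $c$ be the triangle wave with $c(x)=x$ on $[-\frac12,\frac12]$ and $c(x+1)=-c(x)$. Consider
\begin{equation}\label{eq:example}
x_{t+1}=u_t+w_t,\qquad y_t=c(x_t),\qquad \hat x_{t+1}=u_t,\qquad u_t=k_q(\nu_t),
\end{equation}
with zero base controller and a static Lipschitz parameter $k_q$. Assumptions \ref{A1}--\ref{A5} hold. Take $w\equiv1$ and $(x_0,\hat x_0)=(a+1,a)$, so that $\bar d=\bar e=1$. Then $x_t=\hat x_t+1$ and $\tilde y_t=-2c(\hat x_t)$ for all $t$.

We allow any randomization $\nu_t=\tilde y_t+\xi_t$. The noise may have memory and may depend on $a$, and all trajectories are defined on one probability space.

\subsection{Results and discussion}

\begin{theorem}\label{thm:sharp}
The following hold for \eqref{eq:example}.
\begin{enumerate}
\item Let $k_q(\nu)$ be $-\nu$ clipped to $[-\frac12,\frac12]$, and let $0<\sigma\le\frac1{16}$. If $\E\xi_t^2\le\sigma^2$ for all $t$ along the two trajectories with $a=\pm8\sigma$, then
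\[
\E|\Delta x_t|\ge\min\{\tfrac12,\,8\sigma(\tfrac32)^t\}\qquad\text{for all }t\le\frac1{128\sigma^2}.
\]
\item Let $k_q(\nu)=-\nu$. Suppose that, for one filtration and every $a$, $\hat x_t$ is $\cF_t$-measurable and $\E_t\xi_t=0$. Then for each $1<\kappa<\infty$ there is no constant $\Gamma$ such that $(\E|\Delta x_t|^\kappa)^{1/\kappa}\le\Gamma|\Delta a|$ for all $t$ and all $a^1,a^2\in[0,1]$.
\end{enumerate}
\end{theorem}

\paragraph{Rate and overshoot.}
In part 1, $|\Delta\chi_0|=16\sqrt2\,\sigma$ and $\Lambda_0(|\Delta\chi_0|)\le4$. For small $\sigma$, an estimate \eqref{eq:main} requires $4C\rho^t\ge\frac12$ at $t=\lfloor1/(128\sigma^2)\rfloor$. With $C$ independent of $\sigma$, this forces $\log(1/\rho)=O(\sigma^2)$, which matches Remark~\ref{rem:schedule}. The initial difference is also amplified by a factor of order $1/\sigma$, which matches $\Gamma$.

\paragraph{Type of guarantee.}
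The proof of part 1 shows that a perturbation with $|\xi_t|\le\sigma$ at all times never brings the two trajectories together. Rare large values are therefore needed. Part 2 shows that no unbiased randomization, of any variance, gives a mean-square version of \eqref{eq:mean} for all $\cQ$.

\paragraph{Key results.}
Under \ref{A1}--\ref{A4}, one can train over all contracting parameters, including RENs of unrestricted gain, and keep an incremental certificate under bounded disturbances. The certificate is probabilistic. Its first-moment constants must deteriorate as $\sigma/\bar d\to0$, although the almost-sure asymptotic rate $\alpha$ does not. We have not optimized the numerical constants, and we make no sharpness claim for Theorem~\ref{thm:gauss}.

\appendix
\section*{Appendix: Proofs of theorems}

We begin with four lemmas. The first three are standard or close to estimates in \cite{BWMM,Wilson}, and the fourth is the main step. Fix $\alpha_0\in(0,\alpha)$ that is a contraction rate for the base system, the observer and $\cQ$.

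\begin{lemma}\label{lem:pseudo}
Let $x^1$ be a trajectory of a contracting system with input $u$, and let $x^2_{j+1}=F(x^2_j,u_j)+\zeta_j$. Then for $t\ge s$,
\[
|\Delta x_t|\le\beta\alpha_0^{t-s}|\Delta x_s|+\beta\sum_{j=s}^{t-1}\alpha_0^{t-1-j}|\zeta_j|.
\]
\end{lemma}
\begin{proof}
Let $X_j$ be the state reached at time $t$ by the unperturbed system started from $x^2_j$ at time $j$. Then $X_t=x_t^2$, $|X_s-x^1_t|\le\beta\alpha_0^{t-s}|\Delta x_s|$, and $|X_{j+1}-X_j|\le\beta\alpha_0^{t-1-j}|\zeta_j|$. Add these bounds.
\end{proof}

\begin{lemma}\label{lem:open}
Assume \ref{A1}--\ref{A4}, let $\cQ$ be contracting, and regard $\nu$ as a free input. There are $B,b\ge1$, depending only on the system constants, such that for $t\ge s$ and disturbances allowed in \ref{A1},
\begin{align}
|\Delta\chi_t|&\le B\alpha^{t-s}|\Delta\chi_s|+B\sum_{j=s}^{t-1}\alpha^{t-1-j}\big(|\Delta\omega_j|+|\Delta\nu_j|\big),\label{eq:open}\\
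|\tilde x_t|&\le b\alpha_0^{t-s}|\tilde x_s|+b\sum_{j=s}^{t-1}\alpha_0^{t-1-j}|d_j|,\label{eq:error}\\
|\tilde y_t|&\le b\big(\alpha^t|\tilde x_0|+\max_{j\le t}|d_j|\big).\label{eq:innov}
\end{align}
If $k_q$ is multiplied by $\gamma\ge2$, then $B=O(\gamma)$ and $b$ is unchanged.
\end{lemma}
\begin{proof}
With $\nu$ free, the system is a cascade of $\cQ$, the base system and the observer, in that order. By \ref{A4}, a change in the input of one stage acts as a perturbation $\zeta$ of at most proportional size. Apply Lemma~\ref{lem:pseudo} to each stage. Convolutions of up to three copies of $(\alpha_0^k)$ are $O(\alpha^k)$, which gives \eqref{eq:open}. The Lipschitz constant of $k_q$ enters each term at most once.

By \ref{A2}, $x_{j+1}=f_o(x_j,r_j,u_j,y_j)+\zeta_j$ with $|\zeta_j|\le|w_j|+\operatorname{Lip}(f_o)|v_j|$. Lemma~\ref{lem:pseudo} for the observer gives \eqref{eq:error}. Finally $|\tilde y_t|\le\operatorname{Lip}(c)|\tilde x_t|+|v_t|$, which gives \eqref{eq:innov} after enlarging $b$.
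\end{proof}

\begin{lemma}\label{lem:round}
Let $U$ be uniform on $[0,1)$. For each $a$, the error $\cR_{h,U}(a)-a$ is uniform on $(-h/2,h/2]$. If $S\subset\R$ has diameter $\delta<\infty$, then the diameter $\mu$ of $\cR_{h,U}(S)$ satisfies $\E\mu\le\delta$ and $\Prob(\mu>0)\le\delta/h$.
\end{lemma}
\begin{proof}
The error is $h$ times the difference between $\frac12$ and the fractional part of $a/h+U$, which is uniform. The map is nondecreasing, so $\mu\le\cR_{h,U}(\sup S)-\cR_{h,U}(\inf S)$, and this has mean $\delta$. Its values lie in a translate of $h\mathbb Z$, so $\mu>0$ implies $\mu\ge h$. Apply Markov's inequality.
\end{proof}

We now fix the constants in Theorem~\ref{thm:main}. Put
\[
L=\max\{1,2\operatorname{Lip}(c)\},\qquad A=\frac{pLB}{1-\alpha},\qquad N=\Big\lceil\frac{\log(2A^2)}{\log(1/\alpha)}\Big\rceil,\qquad C_0=768\,pN^2b .
\]

\begin{lemma}\label{lem:key}
In the setting of Theorem~\ref{thm:main}, consider either two trajectories, or all trajectories with one input that start in a compact set. Suppose that they share the seed, that their initial observer errors are at most $\bar e$, and that their inputs are admissible and coincide from time $s_0$ on. Then the diameter $R_t$ of their states at time $t\ge s_0$ satisfies
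\[
\E_{s_0}R_t\le194A^3b\,\rho^{t-s_0}\Lambda_{s_0}(R_{s_0}).
\]
\end{lemma}
\begin{proof}
Condition on the phases, so that the steps are deterministic. All times below are at least $s_0$. Diameters over a compact family are measurable by the measurable projection theorem. Put
\[
D=b\bar d+\sigma,\qquad D_t=D+b\alpha^t\bar e,\qquad \psi(a)=\min\{1,8Aa/\sigma\}.
\]

\paragraph{Estimates valid at all times.}
Let $\delta_t$ be the sum, over the $p$ coordinates, of the diameters of $\tilde y_{t,i}$ across the family. Define $\mu_t$ in the same way from $\nu_t$, and say that the family \emph{splits} at $t$ if $\mu_t>0$. Lemmas~\ref{lem:open} and \ref{lem:round} give
\begin{gather}
\delta_t\le p\min\{2D_t,LR_t\},\qquad \E_t\mu_t\le\delta_t,\qquad \Prob_t(\mu_t>0)\le\delta_t/h_t,\label{eq:onestep}\\
R_t\le B\alpha^{t-s}R_s+B\sum_{j=s}^{t-1}\alpha^{t-1-j}\mu_j.\label{eq:diam}
\end{gather}
If there is no split in $[s,t)$, then $R_t\le B\alpha^{t-s}R_s$. Summing over the time of the first split, the $\Prob_s$-probability of any split in $[s,\infty)$ is at most $g_s(R_s)$, where
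\[
g_s(a)=\sum_{k\ge0}\frac{p\min\{2D_s,LB\alpha^ka\}}{h_{s+k}}\le\frac{Aa}{\sigma}.
\]
The function $g_s$ is nondecreasing and concave with $g_s(0)=0$, and hence subadditive. For $j\ge s$, distinguish whether a split has occurred in $[s,j)$. Since $D_s\ge\sigma$,
\[
\E_s\mu_j\le\E_s\delta_j\le\min\{2pD_s,\ AR_s+2pD_sAR_s/\sigma\}\le3pD_s\psi(R_s).
\]
Therefore, for all $t\ge s$,
\begin{align}
\E_sR_t&\le B\alpha^{t-s}R_s+3AD_s\psi(R_s),\label{eq:R}\\
\E_s\psi(R_t)&\le8AB\alpha^{t-s}R_s/\sigma+g_s(R_s).\label{eq:psi}
\end{align}

\paragraph{The period is long.}
We have $H\ge768pN^2D$ and $M\ge H^2/(6\sigma^2)$. So $i=\lfloor M/N\rfloor$ satisfies $i\ge13D/\sigma\ge12+\log_2(D/\sigma)$. Put $\varepsilon=B\alpha^M$. Then $A^2\varepsilon\le A^3(2A^2)^{-i}\le2^{-i}$, and hence
\begin{equation}\label{eq:eps}
A^2\varepsilon D/\sigma\le2^{-12}.
\end{equation}
In particular $\varepsilon\le2^{-12}$.

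\paragraph{Decrease over three periods.}
Let $t=s+3M$. We claim that
\begin{equation}\label{eq:claim}
12AD_t\,\E_s\psi(R_t)\le3AD_s\psi(R_s)+R_s/4.
\end{equation}
There are three cases.
\begin{enumerate}
\item If $\psi(R_s)<1$, then \eqref{eq:psi} gives $\E_s\psi(R_t)\le(\varepsilon+\frac18)\psi(R_s)\le\frac14\psi(R_s)$. Since $D_t\le D_s$, the claim follows.
\item If $\psi(R_s)=1$ and $D_s\ge8D$, then $D_t\le D+\varepsilon D_s\le D_s/4$. The claim follows from $\psi\le1$.
\item Suppose $\psi(R_s)=1$ and $D_s<8D$. By \eqref{eq:step}, there is $\tau\in[s+M,s+2M)$ with $h_{\tau+k}\ge H/(1+k)$ for all $k\ge0$. For $jN\le k<(j+1)N$ we have $\min\{1,A^2\alpha^k\}\le2^{-j}$. Hence
\[
g_\tau(24AD)\le\frac{24pD}{H}\sum_{k\ge0}(1+k)\min\{1,A^2\alpha^k\}\le\frac{24pDN^2}{H}\sum_{j\ge0}\frac{j+1}{2^j}\le\frac18 .
\]
By \eqref{eq:R}, $\E_sR_\tau\le\varepsilon R_s+24AD$. Apply \eqref{eq:psi} from time $\tau$, then Jensen's inequality, subadditivity and \eqref{eq:eps}:
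\[
\E_s\psi(R_t)\le\frac{8A\varepsilon}{\sigma}(\varepsilon R_s+24AD)+g_\tau(\varepsilon R_s)+\frac18\le\frac14+\frac{9A\varepsilon R_s}{\sigma}.
\]
Multiply by $12AD_t\le12AD_s<96AD$. The last term becomes at most $864\cdot2^{-12}R_s\le R_s/4$, which proves the claim.
\end{enumerate}

Let $\Phi_t=R_t+12AD_t\psi(R_t)$. Adding \eqref{eq:R} and \eqref{eq:claim} gives $\E_s\Phi_{s+3M}\le\Phi_s/2$. Also $\E_sR_t\le B\Phi_s$ for all $t\ge s$, by \eqref{eq:R}. Iterating, $\E_{s_0}R_t\le2B\rho^{t-s_0}\Phi_{s_0}$. Finally,
\[
\Phi_s\le R_s+96A^2(\sigma+b\bar d+b\alpha^s\bar e)\min\{1,R_s/\sigma\}\le97A^2b\,\Lambda_s(R_s),
\]
and $B\le A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} We change the data of the first trajectory one item at a time, keeping the seed fixed. Let $\chi^{(j)}$ start from $\chi_0^2$, with input $\omega^2$ before time $j$ and $\omega^1$ from time $j$ on. These inputs are admissible, and $\chi^{(t)}_t=\chi^2_t$. Lemma~\ref{lem:key} gives
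\[
\E|\chi^1_t-\chi^{(0)}_t|\le194A^3b\,\rho^t\Lambda_0(|\Delta\chi_0|).
\]
For $j<t$, the trajectories $\chi^{(j)}$ and $\chi^{(j+1)}$ have the same state at time $j$, and their inputs differ only at that time. Their innovations at time $j$ differ by $\Delta v_j$. By Lemma~\ref{lem:round} and \eqref{eq:open}, their distance at time $j+1$ has mean at most $B(1+p)\E|\Delta\omega_j|$. Apply Lemma~\ref{lem:key} from time $j+1$. Since $\Lambda_{j+1}\le\Lambda_j$, and $\Lambda_j$ is nondecreasing and concave with $\Lambda_j(0)=0$,
\[
\E|\chi^{(j)}_t-\chi^{(j+1)}_t|\le194A^3bB(1+p)\,\rho^{t-1-j}\Lambda_j(\E|\Delta\omega_j|).
\]
Summing, and using $\rho\ge\frac12$, bounds $\E|\Delta\chi_t|$ as in \eqref{eq:main}. The output $z_t$ is a Lipschitz function of $(\chi_t,\omega_t,\nu_t)$, and Lemma~\ref{lem:round} gives $\E|\Delta\nu_t|\le p(L\,\E|\Delta\chi_t|+\E|\Delta\omega_t|)$. This proves \eqref{eq:main}. The value of $\Gamma$ follows from $\Lambda_j(a)\le(1+(\bar d+\bar e)/\sigma)a$.

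\emph{Part 2.} Apply Lemma~\ref{lem:key} to the initial states in a closed ball of integer radius about the origin. By \eqref{eq:onestep},
\[
\sum_t\Prob(\mu_t>0)\le\frac{pL}{\sigma}\sum_t\E R_t<\infty .
\]
By the Borel--Cantelli lemma, the family almost surely splits only finitely often. Then \eqref{eq:diam} gives $\sup_t\alpha^{-t}R_t<\infty$. There are countably many such balls, and every pair of initial states lies in one.

The statements about $\gamma$ follow from $B=O(\gamma)$, which gives $A=O(\gamma)$ and $N=O(\log\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Divide all signals by $\sigma$ and replace each map $F$ by $F(\sigma\,\cdot)/\sigma$. This preserves the system constants and the form of \eqref{eq:main}, so we may take $\sigma=1$. Constants below depend only on the system constants and the rescaled $\bar d$.

\paragraph{The coupling.}
We use Wilson's Gaussian coupler \cite{Wilson}. Let $G$ be standard Gaussian in $\R^3$. The first coordinate of $G/|G|$ is uniform on $[-1,1]$ and independent of $|G|$. By Lemma~\ref{lem:round}, rounding with the random step $2|G|$ therefore has standard Gaussian error, whatever the argument.

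At each time draw $p+n$ independent steps of this kind, and independent uniform offsets. Let $h_t$ now denote the vector of steps and $\underline h_t$ its least entry. Both $|h_t|$ and $1/\underline h_t$ have finite second moments. Let $\cF_t$ be generated by the draws before time $t$. Write $\cR_t$ and $\cR'_t$ for coordinatewise rounding with the first $p$ and the last $n$ draws. Define every trajectory by
\[
\tilde y_t=\cR_t\big(c(x_t)+v_t-c(\hat x_t)\big),\qquad
x_{t+1}=\hat x_{t+1}+\cR'_t\big(f(x_t,r_t,u_t)+w_t-\hat x_{t+1}\big),
\]
where $y_t=c(\hat x_t)+\tilde y_t$ and $\cK_\cQ$ is updated between the two roundings. Along each trajectory the rounding errors are independent standard Gaussians, so the trajectory has the required law. Its noise satisfies $|\xi_t|\le|h_t|/2$.

\paragraph{Equal inputs.}
Take two trajectories whose inputs agree from time $s_0$ on. Let $R_t=|\Delta\chi_t|$ and
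\[
V_{s_0}=1+R_{s_0}+|\tilde x^1_{s_0}|+|\tilde x^2_{s_0}|,\qquad V_{t+1}=\alpha V_t+1+|h_t|.
\]
There is $K\ge1$ with $(\E_sV_t^2)^{1/2}\le\alpha^{t-s}V_s+K$ for $t\ge s\ge s_0$. Say that the pair splits at $t$ if either rounding takes different values on the two trajectories. The following hold with one constant $C_1\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $R_t\le C_1V_t$. Indeed, use \eqref{eq:open} with the total disturbances, which differ by at most $|h_j|$, and with $|\Delta\nu_j|\le|\tilde y_j^1|+|\tilde y_j^2|$. Bound the innovations through \eqref{eq:error}, and use $\alpha_0<\alpha$.
\item If there is no split in $[s,t)$, then $R_t\le C_1\alpha^{t-s}R_s$. Indeed, by \ref{A5}, $(\hat x,\phi)$ obeys the equations of the base system with disturbance $(\ell(\tilde y),\tilde y)$. Thus $(q,\hat x,\phi)$ is a contracting cascade with the same input $(r,\tilde y)$ on both trajectories. Moreover $\Delta x_t=\Delta\hat x_t$ when $t>s$.
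\item Given $\cF_s$ and all steps, a split in $[s,t)$ has probability at most $C_1R_sZ$, where $Z=\sum_{j=s}^{t-1}\alpha^{j-s}/\underline h_j$. Indeed, the arguments of $\cR_j$ differ by $O(R_j)$. If its values agree, the arguments of $\cR'_j$ also differ by $O(R_j)$. Sum over the first split, using (b) and Lemma~\ref{lem:round}.
\end{enumerate}

For $\eta,\lambda\in(0,1]$ put $\Psi_t=\min\{1,R_t/\eta\}(1+\lambda V_t)$. The second moment of $Z$ is bounded independently of $s,t$. So (b), (c) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:local}
\E_s\Psi_t\le C_2(\alpha^{t-s}+\eta)\,\frac{R_s}{\eta}\,(1+\lambda V_s),
\end{equation}
with $C_2\ge1$ independent of $\eta,\lambda,s,t$. Set $\eta=1/(4C_2)$, choose $T$ with $\alpha^T\le\eta/(8C_1^2K)$, and let $t=s+T$. The steps have unbounded support, so the event $Z\le1/(8C_1^2K)$ has some probability $\pi_0>0$. It is independent of $\cF_s$. Set $\lambda=\pi_0/(16K)$. There are again three cases.
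\begin{enumerate}
\item If $R_s\le\eta$, then \eqref{eq:local} gives $\E_s\Psi_t\le\Psi_s/2$.
\item If $R_s>\eta$ and $V_s\ge4K$, then $\E_s\Psi_t\le1+\lambda V_s/2\le\frac{1+2\lambda K}{1+4\lambda K}\Psi_s$.
\item If $R_s>\eta$ and $V_s<4K$, then $R_s\le4C_1K$ by (a). By (c), there is no split in $[s,t)$ with probability at least $\pi_0/2$, and then $R_t\le\eta/2$ by (b). Hence $\E_s\Psi_t\le1-\pi_0/4+2\lambda K\le(1-\pi_0/8)\Psi_s$.
\end{enumerate}
Thus $\Psi$ decreases in mean by a fixed factor every $T$ steps. At intermediate times $\E_s\Psi_t\le C\Psi_s$, by \eqref{eq:local} if $R_s\le\eta$ and by the moment bound on $V_t$ otherwise. By (a), $R_t\le(\eta+C_1/\lambda)\Psi_t$. For some $\rho\in[\frac12,1)$ we conclude that
\begin{equation}\label{eq:gauss}
\E_{s_0}R_t\le C\rho^{t-s_0}\min\{1,R_{s_0}\}V_{s_0}.
\end{equation}
For $s_0=0$, we have $\min\{1,R_0\}V_0\le2\Lambda_0(R_0)$.

\paragraph{Different inputs.}
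Use the trajectories $\chi^{(j)}$ from the proof of Theorem~\ref{thm:main}. Consider the pair $\chi^{(j)},\chi^{(j+1)}$, with $s_0=j+1$ and $a=|\Delta\omega_j|$. Given $\cF_j$ and $h_j$, it splits at $j$ with probability at most $Ca/\underline h_j$. Without a split, $R_{j+1}\le Ca$. Therefore
\[
\E\big[\min\{1,R_{j+1}\}\,\big|\,\cF_j,h_j\big]\le C\min\{1,a\}(1+1/\underline h_j).
\]
By \eqref{eq:open} and \eqref{eq:error}, $V_{j+1}\le C(1+a+|\tilde x_j|+|h_j|)$ and $\E|\tilde x_j|\le C(1+\alpha^j\bar e)$. Since $h_j$ is independent of $\cF_j$,
\[
\E\big[\min\{1,R_{j+1}\}V_{j+1}\big]\le C\min\{1,a\}(1+a+\alpha^j\bar e)\le2C\Lambda_j(a).
\]
Insert this in \eqref{eq:gauss} and sum over $j$ to bound $\E|\Delta\chi_t|$. Finally, $z_t$ is a Lipschitz function of $(\chi_t,r_t,\tilde y_t)$, and Lemma~\ref{lem:round} gives $\E|\Delta\tilde y_t|\le C(\E|\Delta\chi_t|+|\Delta\omega_t|)$. This proves \eqref{eq:main}.
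\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part 1.} Here $\hat x_t\in[-\frac12,\frac12]$, and $\hat x_{t+1}$ is $2\hat x_t-\xi_t$ clipped to this interval. Let $m_t=\min\{\frac12,8\sigma(\frac32)^t\}$. If $\hat x_j\ge m_j$ and $|\xi_j|\le m_j/2$, then $\hat x_{j+1}\ge m_{j+1}$. The symmetric statement holds for $\hat x_j\le-m_j$. Thus $|\Delta x_t|\ge2m_t$ unless $|\xi_j|>m_j/2$ for some $j<t$ on one of the two trajectories. By Chebyshev's inequality, this exception has probability at most
\[
2\sum_{j<t}\frac{4\sigma^2}{m_j^2}\le32\sigma^2t+\frac18\sum_{j\ge0}\Big(\frac49\Big)^j\le\frac14+\frac9{40}<\frac12 .
\]
Hence $\E|\Delta x_t|\ge m_t$.

\emph{Part 2.} Suppose that $\Gamma$ exists. Then each map $a\mapsto\hat x_t(a)-\hat x_t(0)$ is $\Gamma$-Lipschitz from $[0,1]$ into $L^\kappa$. A Lipschitz map from an interval into a reflexive Banach space is differentiable almost everywhere \cite[Ch.~5]{BeLi}. Choose $a\in(0,1)$ at which all these maps are differentiable, and call the derivatives $X_t$. Then $X_0=1$ and $\E|X_t|\le\Gamma$.

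Fix $t$, and choose $a_k\to a$, $a_k\ne a$, along which the difference quotients of $\hat x_t$ converge almost surely to $X_t$. Every $x\in\R$, including a corner of $c$, has a neighbourhood in which $|c(x')-c(x)|=|x'-x|$. Hence, almost surely,
\[
\frac{|c(\hat x_t(a_k))-c(\hat x_t(a))|}{|a_k-a|}\longrightarrow|X_t|.
\]
Unbiasedness gives $\E_t\hat x_{t+1}=2c(\hat x_t)$ on every trajectory. By Jensen's inequality,
\[
\E|\hat x_{t+1}(a_k)-\hat x_{t+1}(a)|\ge2\,\E|c(\hat x_t(a_k))-c(\hat x_t(a))|.
\]
Divide by $|a_k-a|$ and apply Fatou's lemma to obtain $\E|X_{t+1}|\ge2\E|X_t|$. Thus $\Gamma\ge2^t$ for all $t$, a contradiction.
\end{proof}

\end{document}
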